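\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\whb}{\widehat\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{Inference for the Hazard Ratio under Informative Censoring\\ beyond Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal hazard ratio is the usual summary of a two-arm trial with a time-to-event outcome. When censoring depends on covariates, it can be estimated by augmented inverse probability of censoring weighting (AIPCW). The existing theory requires that one of two working models be estimated at the root-$n$ rate, or that a product of their errors be $o(n^{-1/2})$. We show that under proportional hazards valid inference requires neither. An AIPCW estimator computed on an initial window of follow-up is asymptotically normal, with a closed-form standard error, even if both working models are wrong. If the working hazards have errors $a$ and $b$, and the hazards have smoothness $s\ge0$ in time and none in the covariates, the estimator attains the rate
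\[
n^{-1/2}+\min\big\{(ab/n)^{1/3},\ \max(a,b)^{1/(2s+3)}\,n^{-(s+1)/(2s+3)}\big\}.
\]
This is faster than the product $ab$ whenever $ab\gg n^{-1/2}$, and we prove that it is minimax for all $a$, $b$ and $s$. Adapting to unknown errors costs a power of $\log\log n$, which cannot be avoided. Under the usual rate condition, a reweighted version comes arbitrarily close to the semiparametric efficiency bound.
\end{abstract}

\section{Introduction}

Two treatment groups are most often compared through the hazard ratio of the proportional hazards (PH) model (Cox, 1972). If drop-out depends on prognostic covariates, the partial likelihood estimator of this ratio is biased, and adding the covariates to the model changes the estimand. Inverse probability of censoring weighting and its augmented version (Robins and Rotnitzky, 1992; Robins and Finkelstein, 2000) keep the marginal estimand, as does the likelihood method of Zeng (2005). They rely on working models for the censoring time, the failure time, or both.

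Luo and Xu (2022) combined AIPCW with machine learning and cross-fitting (Chernozhukov et al., 2018). Their main result, Theorem 3, states that the estimated log hazard ratio is asymptotically linear in two situations. Either one working model is correct and its estimator is asymptotically linear at the root-$n$ rate, or both are correct and the product of their errors is $o(n^{-1/2})$. In continuous time the remainder is an integral of one error against the other. Subsequent work therefore imposes the rate condition on this cross integral (Ying, 2023; Westling et al., 2024; Luo et al., 2025), and we take that form as our benchmark. These results assume positivity, that is, a probability of remaining uncensored that is bounded away from zero for all covariate values. They provide no inference when the learners are too slow, and no consistency when both are wrong.

The product of the errors is known to be a real barrier for many parameters. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) showed that it is the minimax rate for functionals such as the expected conditional covariance and the average treatment effect, when only the accuracy of the learners is known. Improvements have come from calibration, which still needs one learner to be $o_p(n^{-1/4})$ (van der Laan et al., 2024), or from further information on the noise or on the learners (Jin et al., 2025; Gu et al., 2026).

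In this paper we show that the hazard ratio is not subject to this barrier. The PH model identifies it from any initial window $[0,h]$. On such a window the AIPCW bias is the product of the two hazard errors \emph{times} $h$, while the standard deviation is of order $(nh)^{-1/2}$. Our main result, Theorem~\ref{thm:AN}, accordingly relaxes $ab=o(n^{-1/2})$ to $ab=o(n^{-1/2}h^{-3/2})$, and further under smoothness in time. The relaxed condition can always be met by the choice of $h$. We then determine the minimax rate for every pair of errors. It shows that the precision lost by shortening the window cannot be recovered by any other method.

Several ingredients are borrowed. Identification from durations near zero goes back to Elbers and Ridder (1982) and Heckman and Honor\'e (1989), and Horowitz (1999) used such durations for estimation in frailty models. We remove polynomial bias by the generalized jackknife (Schucany et al., 1971), and we select the window by the method of Lepski (1990) in the form of Goldenshluger and Nemirovski (1997). The lower bounds use random signs on small covariate cells as in Robins et al. (2009), a mixture over scales as in Spokoiny (1996), and the argument of Low (1997) for confidence intervals. To our knowledge, the localized doubly robust theory and its minimax rate are new.

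Section~\ref{sec:model} gives the model, and Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:asy} states the results, which are illustrated in Section~\ref{sec:ex} and discussed in Section~\ref{sec:disc}. All proofs are in the Appendix.

\subsection{Model and assumptions}\label{sec:model}

Let $T>0$ be the failure time and $C$ the censoring time. Time is scaled so that follow-up ends at 1, and so $C\le1$. We observe $n$ independent copies of $O=(X,\Delta,A,Z)$, where $X=T\wedge C$, $\Delta=I(T\le C)$, $A\in\{0,1\}$ is the group, and the baseline covariates $Z$ take values in an arbitrary space. Put $Y(t)=I(X\ge t)$ and $N(t)=I(X\le t,\Delta=1)$. The hazard of $T$ given the group alone follows
\begin{equation}\label{cox}
\lambda(t|A)=\lambda_0(t)\exp(\beta A),\qquad 0\le t\le1 .
\end{equation}
A superscript $o$ marks true values. Write $S^o(t)=P(T>t|A,Z)$ and $S_c^o(t)=P(C\ge t|A,Z)$. Here and below the argument $(A,Z)$ of conditional curves is suppressed.

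\begin{assumption}\label{a1}
$C\perp T\mid(A,Z)$, and $S^o$ is continuous in $t$.
\end{assumption}

\begin{assumption}\label{a2}
There are constants $0<c<1<L$ such that, for $g=0,1$ and almost every $t\in[0,1]$,
\[
\pi_g=P(A=g)\ge c,\qquad c\le\lambda(t|g)\le L,\qquad E\{P(X=1|A,Z)\mid T=t,A=g\}\ge c .
\]
\end{assumption}

The last condition asks for positivity only on average. It follows from the uniform lower bounds on $S^o$ and $S_c^o$ in Luo and Xu (2022), and it allows $S_c^o$ to vanish for some covariate values. The bounds on $\lambda(t|g)$ ensure that a window of length $h$ contains a fraction of order $h$ of the failures.

\section{Inference from an initial window}\label{sec:est}

We first express $\beta$ through the failure probabilities at a single time. We then estimate these by AIPCW and combine several early times.

\subsection{Full data contrast}

Let $F_g(t)=P(T\le t|A=g)$, $\Lambda_g=-\log(1-F_g)$ and $H(x)=\log\{-\log(1-x)\}$. Under \eqref{cox},
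\begin{equation}\label{contrast}
H\{F_1(t)\}-H\{F_0(t)\}=\beta^o\qquad\text{for every }t\in(0,1].
\end{equation}

\subsection{AIPCW transformation}

Call a pair of working curves $(S,S_c)$ \emph{admissible} if, for every $(A,Z)$, both are nonincreasing on $[0,1]$, equal to 1 at 0 and at least $c$, with $S$ right-continuous and $S_c$ left-continuous. Step functions are allowed, and the lower bound can be enforced by trimming. The AIPCW transformation of $I(T\le t)$ is
\begin{equation}\label{phi}
\phi(t;S,S_c)=1-S(t)+S(t)\int_{(0,t]}\frac1{S_c(u)}\left\{\frac{dN(u)}{S(u)}-Y(u)\,d\Big(\frac1S\Big)(u)\right\}.
\end{equation}
Let $\rho=S^o/S-1$ and $\rho_c=S_c^o/S_c-1$. We write $\TV_h$ for total variation on $[0,h]$, and $\|\cdot\|$ for the $L^2$ norm over $(A,Z)$ with any fitted function held fixed. The notation $x\lesssim y$ means $x\le Ky$ for a constant $K$ that depends only on $c$, $L$ and the fixed numbers $k,q,s$ introduced below.

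\begin{lemma}\label{lem:dr}
Under Assumptions~\ref{a1} and \ref{a2}, every admissible pair satisfies $E\{\phi(t;S,S_c)|A=g\}=F_g(t)+R_g(t)$, where
\begin{equation}\label{R}
R_g(t)=-E\Big\{S(t)\int_{(0,t]}\rho_c\,d\rho\ \Big|\ A=g\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{Rbound}
\sup_{t\le h}|R_g(t)|\lesssim\min\Big\{\big\|\sup_{t\le h}|\rho_c|\big\|\,\|\TV_h\rho\|,\ \ \big\|\sup_{t\le h}|\rho|\big\|\,\|\TV_h\rho_c\|\Big\}.
\end{equation}
\end{lemma}

The identity \eqref{R} is known (Westling et al., 2024), and it gives double robustness. The feature that we use is that $\rho$ and $\rho_c$ both vanish at zero, however poor the working models are. With bounded hazards $R_g(t)$ is therefore $O(t^2)$, whereas $F_g(t)$ is of order $t$.

\subsection{Cross-fitted window estimator}

Fix integers $k\ge2$ and $q\ge1$. For a window $h\in(0,1]$ let
\[
t_j=jh/q,\qquad w_j=(-1)^{j-1}\binom qj,\qquad j=1,\dots,q .
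\]
A $q$th difference annihilates polynomials of degree less than $q$. Hence every such polynomial $f$ satisfies
\begin{equation}\label{jack}
\sum_{j=1}^q w_jf(t_j)=f(0).
\end{equation}
Algorithm~\ref{alg} estimates \eqref{contrast} at each $t_j$ and uses these weights to extrapolate to $t=0$, where the bias vanishes.

\begin{algorithm}[ht]
\caption{Cross-fitted window estimation of $\beta$}\label{alg}
Input: $h$, $q$, and a partition of the sample into $k$ equal folds.
\begin{enumerate}
\item For each fold $m$, fit an admissible pair $(\wh S^{(-m)},\wh S_c^{(-m)})$ on the other folds. The whole follow-up may be used in this step.
\item For each subject $i$ in fold $m$, compute $\wh\phi_i(t_j)=\phi_i(t_j;\wh S^{(-m)},\wh S_c^{(-m)})$.
\item Let $\wh F_g(t_j)$ be the mean of $\wh\phi_i(t_j)$ over the $n_g$ subjects in group $g$, and let $\wh\theta(t_j)=H\{\wh F_1(t_j)\}-H\{\wh F_0(t_j)\}$.
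\end{enumerate}
Output: $\whb(h)=\sum_jw_j\wh\theta(t_j)$, set to 0 if undefined, and the standard error $\wh\sigma$ of Appendix~\ref{app:A}.
\end{algorithm}

A condition on $(\wh S,\wh S_c)$ is understood to hold for each fold. Let $R_g^{(m)}$ be the remainder \eqref{R} of fold $m$, and define the cross-integral error
\[
D_n(h)=\max_{m,g}\ \sup_{t\le h}|R_g^{(m)}(t)| .
\]

\section{Asymptotic Properties}\label{sec:asy}

The window $h=h_n$ is non-random, except in Theorem~\ref{thm:adapt}. The law of the data may change with $n$, except in Theorem~\ref{thm:eff}. We use two further assumptions.

\begin{assumption}\label{a3}
We have $nh\to\infty$, and there is a non-random admissible pair $(S^*,S_c^*)$ such that
\[
\big\|\sup_{t\le h}\big(|\wh S-S^*|+|\wh S_c-S_c^*|\big)\big\|=o_p(1),\qquad \|1-S(h)\|=O_p(h)\ \text{ for }S=S^o,\wh S,S^* .
\]
\end{assumption}

For a function of time let $|f|_0$ be its supremum norm. For $s>0$ and $r=\lceil s\rceil-1$, define the H\"older norm
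\[
|f|_s=\sum_{j=0}^r|f^{(j)}|_0+\sup_{t\ne u}\frac{|f^{(r)}(t)-f^{(r)}(u)|}{|t-u|^{s-r}} .
\]

\begin{assumption}\label{a4}
On $[0,1]$ the curves $S^o,S_c^o,\wh S,\wh S_c$ have hazards $\lambda^o,\lambda_c^o,\wh\lambda,\wh\lambda_c$. For some $s\ge0$, each of these has $|\cdot|_s\le L$ at every value of $(A,Z)$.
\end{assumption}

For fixed $h$, Assumption~\ref{a3} is the usual convergence of the learners to some limit. If $h\to0$ and $nh\to\infty$, it follows from Assumption~\ref{a4} with $S^*=S_c^*=1$, so the learners need not converge at all. Assumption~\ref{a4} imposes no smoothness in $Z$, and for $s=0$ it only says that the hazards are bounded. Under it, define the errors
\[
\wh a=L^{-1}\max_m\big\|\,|\wh\lambda^{(-m)}-\lambda^o|_0\big\|,\qquad
\wh b=L^{-1}\max_m\big\|\,|\wh\lambda_c^{(-m)}-\lambda_c^o|_0\big\| ,
\]
which always lie in $[0,1]$. The bias is governed by
\[
\omega(h;a,b)=h\min\{ab,\ (a\vee b)h^s\}=h\,(a\vee b)(a\wedge b\wedge h^s),\qquad \wh\omega(h)=\omega(h;\wh a,\wh b).
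\]

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold, and let $q\ge s+1$. There are constants $K,c_0>0$ such that, for $h\in(0,1]$ and $1\le x\le c_0nh$,
\[
P\Big[\wh\omega(h)\le c_0\ \text{ and }\ |\whb(h)-\beta^o|>K\big\{\sqrt{x/(nh)}+\wh\omega(h)\big\}\Big]\le Ke^{-x}.
\]
In particular, $\whb(h)$ is consistent whenever $h\to0$ and $nh\to\infty$, even if both working models are wrong.
\end{theorem}

\begin{theorem}\label{thm:AN}
Let Assumptions~\ref{a1}--\ref{a3} hold, together with one of the following.

(a) (Local rate double robustness) $D_n(h)=o_p(\sqrt{h/n})$.

(b) (One working model, or none) $\|1-S_c^o(h)\|+\|1-\wh S_c(h)\|=O_p(h)$, and
\[
\min\Big\{\big\|\sup_{t\le h}|\wh S-S^o|\big\|,\ \big\|\sup_{t\le h}|\wh S_c-S_c^o|\big\|,\ h\Big\}=o_p\{(nh)^{-1/2}\}.
\]

(c) (Relaxed product rate) Assumption~\ref{a4} holds, $q\ge s+1$, and $\wh\omega(h)=o_p\{(nh)^{-1/2}\}$.

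\noindent Then
\[
\sqrt{nh}\,\{\whb(h)-\beta^o\}=\sqrt{\frac hn}\sum_{i=1}^n\psi_i+o_p(1),\qquad
\frac{\whb(h)-\beta^o}{\wh\sigma}\overset{d}{\to}N(0,1).
\]
The $\psi_i$, given in Appendix~\ref{app:A}, are i.i.d.\ with mean zero and $hE\psi_i^2\asymp1$. Also $n\wh\sigma^2/E\psi_i^2\to1$ in probability.
\end{theorem}

With $h=1$, part (a) is the benchmark condition $D_n(1)=o_p(n^{-1/2})$. With a fixed $h<1$ it gives root-$n$ inference when that condition holds only on $[0,h]$. Neither (a) nor (b) assumes uniform positivity, and both allow step-function learners.

Part (b) addresses model double robustness. If one curve is estimated at the root-$n$ rate, the displayed condition holds for any $h\to0$, however slow. No influence function for the learner is needed, and $\wh\sigma$ remains valid without a bootstrap. If $nh^3\to0$, no working model has to be correct.

For $s=0$, part (c) reads $\wh a\wh b=o_p(n^{-1/2}h^{-3/2})$. For any $s$ it holds with arbitrary errors once $h=o(n^{-1/(2s+3)})$.

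When the benchmark condition does hold, the weights can be chosen to reduce variance instead of bias. Take $h=1$, let $\wh\theta$ be the vector of the $\wh\theta(t_j)$, and let $\wh\Sigma$ be its estimated asymptotic covariance (Appendix~\ref{app:A}). Put $\whb_q=\mathbf 1^\top\wh\Sigma^{-1}\wh\theta/\mathbf 1^\top\wh\Sigma^{-1}\mathbf 1$.

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{a1}--\ref{a3} hold with $h=1$ and $(S^*,S_c^*)=(S^o,S_c^o)$, and let $D_n(1)=o_p(n^{-1/2})$. Then $\sqrt n(\whb_q-\beta^o)\to N(0,V_q)$ in distribution, and $(\mathbf 1^\top\wh\Sigma^{-1}\mathbf 1)^{-1}\to V_q$ in probability. Along $q=1,2,4,\dots$ the variances $V_q$ decrease to a limit $V$. No regular estimator in the model given by \eqref{cox} and Assumption~\ref{a1} has asymptotic variance below $V$.
\end{theorem}

The estimator of Luo and Xu (2022) does not reach $V$ in general. Suppose that there are no covariates and $C\perp(T,A)$. Its augmentation then vanishes at the truth, leaving the partial likelihood score weighted by $1/S_c^o(t)$. This is less efficient than the unweighted score unless the weight is constant.

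We next show that the rate in Theorem~\ref{thm:cons} is the best possible. As in Balakrishnan et al. (2023), regard the working hazards as given non-random functions. Fix $L\ge2$ and $c\le e^{-2L}$. For $a,b\in[0,1]$, let $\mathcal P_s(a,b)$ consist of all laws, paired with working hazards, that satisfy \eqref{cox} and Assumptions~\ref{a1}, \ref{a2} and \ref{a4}, with $\wh a\le a$ and $\wh b\le b$. An estimator may use the sample, the working hazards and $(a,b,s)$. Let $h_n^*(a,b)$ be the largest $h\le1$ with $\sqrt{nh}\,\omega(h;a,b)\le1$, and let
\begin{equation}\label{rate}
r_n(a,b)=(nh_n^*)^{-1/2}=n^{-1/2}\vee\min\big\{(ab/n)^{1/3},\ (a\vee b)^{1/(2s+3)}n^{-(s+1)/(2s+3)}\big\}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let $q\ge s+1$. There is $c_1>0$ such that the following hold uniformly in $a,b\in[0,1]$.

(a) For each $\alpha>0$ there is $K_\alpha$ such that $\sup_{\mathcal P_s(a,b)}P\{|\whb(h_n^*)-\beta^o|>K_\alpha r_n\}\le\alpha$ for all large $n$.

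(b) Every estimator $\wt\beta$ has $\sup_{\mathcal P_s(a,b)}P(|\wt\beta-\beta^o|\ge c_1r_n)\ge1/3$.

(c) There is a member of $\mathcal P_s(0,0)$ under which every interval with 95\% coverage over $\mathcal P_s(a,b)$ has length at least $c_1r_n$ with probability at least $1/2$.
\end{theorem}

Any $h=o(h_n^*)$ with $nh\to\infty$ satisfies Theorem~\ref{thm:AN}(c) along every sequence in $\mathcal P_s(a,b)$. The Wald interval thus has uniform asymptotic coverage, and its length can be brought within an arbitrarily slowly growing factor of the optimum. By part (c), the window for such an interval must reflect the errors against which one wants protection.

For point estimation the errors need not be known. Let $n'=n/\log\log n$. For $h=1,\frac12,\frac14,\dots$ with $h\ge n^{-1/2}$, form the closed intervals $I(h)=\whb(h)\pm\kappa(n'h)^{-1/2}$. Take the largest of these windows $h$ for which $\bigcap_{h'\le h}I(h')$ is nonempty. Let $\whb_{\rm ad}$ be the point of this intersection nearest to a pilot estimator $\check\beta$. The pilot is arbitrary; it may be $\whb_q$ or the estimator of Luo and Xu (2022).

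Let $P_0$ be the member of $\mathcal P_s(0,0)$ in which $A$ is Bernoulli$(1/2)$, $Z$ is independent of $A$ and uniform on $[0,1]$, and all true and working hazards equal 1.

\begin{theorem}\label{thm:adapt}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold, let $q\ge s+1$, and let $\kappa\ge5K$ with $K$ from Theorem~\ref{thm:cons}.

(a) With probability tending to one, uniformly over laws and learners, $|\whb_{\rm ad}-\beta^o|\le3\kappa\,r_{n'}(\wh a,\wh b)$.

(b) If $\wh a\wh b=O_p(n^{-1/2})$ and $\check\beta-\beta^o=O_p(n^{-1/2})$, then $P(\whb_{\rm ad}=\check\beta)\to1$.

(c) Suppose that $\wt\beta$ does not use $(a,b)$ and is root-$n$ consistent under $P_0$. Then, for some $c_2>0$,
\[
\sup_{a,b}\ \sup_{\mathcal P_s(a,b)}P\{|\wt\beta-\beta^o|\ge c_2\,r_{n'}(a,b)\}\to1 .
\]
\end{theorem}

Thus $\whb_{\rm ad}$ inherits the limit distribution of the pilot when the product rate holds, and it is nearly minimax when the product rate fails. By (c), $n'$ cannot be replaced by $n$ in (a).

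\section{Examples}\label{sec:ex}

Table~\ref{tab} compares \eqref{rate} with the bound $n^{-1/2}+ab$ given by the usual analysis on the whole follow-up. For very smooth hazards the minimax exponent is close to $1/2$, whatever the learners and the dimension of $Z$.

\begin{table}[ht]
\centering
\caption{Exponent $\gamma$ of the error rate $n^{-\gamma}$.}\label{tab}
\medskip
\begin{tabular}{lccc}\hline
Errors of the working hazards & $n^{-1/2}+ab$ & $r_n$, $s=0$ & $r_n$, $s=2$\\ \hline
both $n^{-1/4}$ & $1/2$ & $1/2$ & $1/2$\\
both $n^{-1/6}$ & $1/3$ & $4/9$ & $19/42$\\
one $n^{-1/4}$, one inconsistent & $1/4$ & $5/12$ & $3/7$\\
both inconsistent & $0$ & $1/3$ & $3/7$\\ \hline
\end{tabular}
\end{table}

For an example without positivity, suppose that $\lambda_c^o\le\Gamma(A,Z)$, where $\Gamma$ has finite moments of all orders. This includes $\lambda_c^o=e^{Z}$ with $Z$ normal, for which $E\{1/S_c^o(t)\}=\infty$ at every $t>0$. Let Assumptions~\ref{a1} and \ref{a2} hold and let $\lambda^o,\wh\lambda\le L$. Compute $\wh b$ from the fitted censoring hazard before trimming, and suppose that $\wh b=O_p(1)$ and $\wh a\wh b=O_p(n^{-1/2})$.

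On $[0,h]$, trimming at $c$ adds at most $I\{h\Gamma>\log(1/c)\}$ to $|\wh S_c-S_c^o|$. By Markov's inequality and \eqref{Rbound}, $D_n(h)=O_p(n^{-1/2}h^2+h^r)$ for every $r$. So for any $\eta\in(0,1)$, Theorem~\ref{thm:AN}(a) applies with $h=n^{-\eta}$ and $S^*=S_c^*=1$. It yields valid intervals with length of order $n^{-(1-\eta)/2}$.

\section{Discussion}\label{sec:disc}

Under the PH model, the quality of the working models determines how precisely the hazard ratio can be estimated. With bounded hazards it does not determine whether valid inference is possible. Over the classes $\mathcal P_s(a,b)$, root-$n$ estimation is possible exactly when $ab=O(n^{-1/2})$, and \eqref{rate} gives the rate everywhere beyond that boundary.

The gain depends on \eqref{cox}. If the hazard ratio varies with time, a shrinking window describes the early effect only, and not the time-averaged effect of Luo et al. (2025). Our product conditions concern hazard errors or the cross integral; we make no root-$n$ claim under a product of uniform errors of the survival curves alone. With one correct root-$n$ model, Theorem~\ref{thm:AN}(b) gives up an arbitrarily slowly growing factor in exchange for a simple standard error.

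We have not studied the estimator numerically. The constants grow with $q$, so small values are natural. A practical choice of $\kappa$, and of the window used for intervals, needs further work.

\newpage
\noindent{\Large\textbf{Appendix}}
\appendix

\section{Notation and Expressions}\label{app:A}

Let $t_0=0$, $\phi_i^*(t)=\phi_i(t;S^*,S_c^*)$ and $\mu_g(t)=E\{\phi^*(t)|A=g\}$. Define
\begin{align*}
&\wt F_g=F_g+k^{-1}\sum_mR_g^{(m)},\qquad \wt\theta=H(\wt F_1)-H(\wt F_0),\qquad B_n=\sum_jw_j\{\wt\theta(t_j)-\beta^o\},\\
&\psi_i(t)=(2A_i-1)\,\pi_{A_i}^{-1}H'\{F_{A_i}(t)\}\{\phi_i^*(t)-\mu_{A_i}(t)\},\qquad\psi_i=\sum_jw_j\psi_i(t_j),\\
&\wh\psi_i(t)=(2A_i-1)(n/n_{A_i})H'\{\wh F_{A_i}(t)\}\{\wh\phi_i(t)-\wh F_{A_i}(t)\},\\
&\wh\Sigma_{jl}=n^{-1}\sum_i\wh\psi_i(t_j)\wh\psi_i(t_l),\qquad\wh\sigma^2=n^{-1}w^\top\wh\Sigma w .
\end{align*}

We use the following elementary facts. By Assumption~\ref{a2}, $F_g(t)\asymp t$ and $1-F_g\ge e^{-L}$. Since $1/H'(x)=-(1-x)\log(1-x)$, there is $c_3>0$ such that
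\begin{equation}\label{H}
|x-F_g(t_j)|\le c_3h\quad\Longrightarrow\quad 0<x<1,\quad H'(x)\asymp h^{-1},\quad|H''(x)|\lesssim h^{-2}.
\end{equation}
By \eqref{phi} and the monotonicity of $S$, an admissible pair satisfies
\begin{equation}\label{env}
|\phi(t;S,S_c)|\le(2/c)\{N(t)+1-S(t)\}.
\end{equation}
Also $E\{N(t)|A,Z\}\le1-S^o(t)$. Let $f_1$ be left-continuous and $f_2$ right-continuous, both of bounded variation, with $f_2(0)=0$. Integration by parts gives
\begin{equation}\label{parts}
\Big|\int_{(0,t]}f_1\,df_2\Big|\le\{|f_1(t)|+\TV_tf_1\}\sup_{u\le t}|f_2(u)|.
\end{equation}

On any interval of length at most 1, $|f_1f_2|_s\lesssim|f_1|_s|f_2|_s$. Boundedness in $|\cdot|_s$ is preserved by indefinite integration, and by composition with a function that is smooth near a fixed compact interval containing the range. The constants do not depend on the length of the interval. Averaging over a parameter, or replacing $f(t)$ by $f(ut)$ with $0\le u\le1$, does not increase the norm. On $[0,1]$ we also have the sharper product inequality (H\"ormander, 1976, Appendix A)
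\begin{equation}\label{tame}
|f_1f_2|_s\lesssim|f_1|_0|f_2|_s+|f_1|_s|f_2|_0 .
\end{equation}

\section{Proofs of the Bias Bounds and Consistency}

\subsubsection*{Proof of Lemma~\ref{lem:dr}}

Given $(A,Z)$, Assumption~\ref{a1} gives $E\,dN=-S_c^o\,dS^o$ and $EY=S^oS_c^o$. The integral in \eqref{phi} therefore has conditional mean
\[
-\int_{(0,t]}\frac{S_c^o}{S_c}\Big\{\frac{dS^o}{S}+S^o\,d\Big(\frac1S\Big)\Big\}=-\int_{(0,t]}(1+\rho_c)\,d\rho=-\rho(t)-\int_{(0,t]}\rho_c\,d\rho .
\]
Since $1-S-S\rho=1-S^o$, this proves \eqref{R}. For $t\le h$, the last integral is at most $\sup_{u\le h}|\rho_c|\,\TV_h\rho$ in absolute value. By \eqref{parts} and $\rho_c(0)=0$, it is also at most $2\sup_{u\le h}|\rho|\,\TV_h\rho_c$. The Cauchy--Schwarz inequality and $\pi_g\ge c$ give \eqref{Rbound}. \qed

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{a1}, \ref{a2} and \ref{a4}, $D_n(h)\lesssim\wh a\wh bh^2\le h\,\wh\omega(h)^{1/(s+1)}$. If also $q\ge s+1$ and $\wh\omega(h)$ is below a sufficiently small constant, then $|B_n|\lesssim\wh\omega(h)$.
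\end{lemma}

\subsubsection*{Proof}

Fix a fold and a value of $(A,Z)$. Put $d=\wh\lambda-\lambda^o$ and $d_c=\wh\lambda_c-\lambda_c^o$. Then $\rho'(t)=d(t)\exp\int_0^td$, and likewise for $\rho_c'$. Write $\rho_c(t)=ty(t)$, where $y(t)=\int_0^1\rho_c'(ut)\,du$. We have
\[
|\rho'|_0\lesssim|d|_0,\qquad|y|_0\lesssim|d_c|_0,\qquad|\rho'|_s+|y|_s+|\wh S|_s\lesssim1 .
\]
So $|y\rho'|_0\lesssim|d|_0|d_c|_0$, and \eqref{tame} gives $|y\rho'|_s\lesssim|d|_0+|d_c|_0$. Moreover,
\[
\int_0^t\rho_c\,d\rho=t^2\int_0^1u\,(y\rho')(ut)\,du .
\]
Insert this in \eqref{R} and average over $Z$. This shows that $D_n(h)\lesssim\wh a\wh bh^2$. Averaging also over the folds gives
\begin{equation}\label{U}
\wt F_g(t)-F_g(t)=t^2U_g(t),\qquad|U_g|_0\lesssim\wh a\wh b,\qquad|U_g|_s\lesssim\wh a\vee\wh b .
\end{equation}
As $\wh a,\wh b,h\le1$, we have $(\wh a\wh bh)^{s+1}\le\wh\omega(h)$. This proves the first claim.

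Now let $\wh\omega(h)$ be small, so that $\wh a\wh bh$ is small. By \eqref{contrast} and \eqref{H}, $|B_n|\lesssim D_n(h)/h\lesssim\wh a\wh bh$. This settles the case $s=0$.

For $s>0$, note that $H_1(x)=xH'(x)$ extends smoothly to $(-1,1)$, and that
\[
H\{\wt F_g(t)\}-H\{F_g(t)\}=t\,U_g(t)\int_0^1\frac{H_1\{F_g(t)+ut^2U_g(t)\}}{F_g(t)/t+utU_g(t)}\,du .
\]
We have $F_g'=E(\lambda^oS^o|A=g)$, so $F_g(t)/t=\int_0^1F_g'(ut)\,du$ is bounded in $|\cdot|_s$. On $[0,h]$ the denominator is bounded away from zero, and the argument of $H_1$ stays in a fixed compact subinterval of $(-1,1)$. The integral is thus bounded in $|\cdot|_s$ on $[0,h]$.

By \eqref{U}, it follows that $\wt\theta(t)-\beta^o=tf(t)$ with $|f|_s\lesssim\wh a\vee\wh b$ on $[0,h]$. Let $f_0$ be the Taylor polynomial of $f$ at 0 of degree $\lceil s\rceil-1$. The polynomial $tf_0(t)$ vanishes at 0 and has degree less than $q$, so by \eqref{jack} it contributes nothing to $B_n$. The Taylor remainder gives $|B_n|\lesssim(\wh a\vee\wh b)h^{s+1}$. \qed

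\subsubsection*{Proof of Theorem~\ref{thm:cons}}

At each $t_j$,
\begin{equation}\label{dec}
\frac{n_g}n(\wh F_g-\wt F_g)=\Big\{\frac1n\sum_iI(A_i=g)\wh\phi_i-\pi_g\wt F_g\Big\}-\Big(\frac{n_g}n-\pi_g\Big)\wt F_g .
\end{equation}
Given the other folds, the summands in fold $m$ are i.i.d.\ with mean $\pi_g(F_g+R_g^{(m)})$. By \eqref{env} they are bounded, and their first and second absolute moments are $\lesssim h$. In particular, $|\wt F_g|\lesssim h$.

Apply Bernstein's inequality within each fold and Hoeffding's inequality to $n_g$, and note that $x/n\le\sqrt{xh/n}$. If $c_0$ is small, then with probability at least $1-Ke^{-x}$ we have $n_g/n\ge c/2$ and
\[
\max_{g,j}|\wh F_g(t_j)-\wt F_g(t_j)|\lesssim\sqrt{xh/n}\le h\sqrt{c_0}.
\]
Suppose that also $\wh\omega(h)\le c_0$. By Lemma~\ref{lem:bias}, both $\wt F_g(t_j)$ and $\wh F_g(t_j)$ then lie in the interval in \eqref{H}. Hence $|\whb(h)-\beta^o-B_n|\lesssim\sqrt{x/(nh)}$, and Lemma~\ref{lem:bias} bounds $B_n$. Consistency follows because $\wh\omega(h)\le h$. \qed

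\section{Proofs of Asymptotic Normality and Efficiency}

\subsubsection*{Proof of Theorem~\ref{thm:AN}}

\emph{Step 1: the bias.} We claim that in all three cases
\begin{equation}\label{small}
D_n(h)=o_p(h),\qquad B_n=o_p\{(nh)^{-1/2}\}.
\end{equation}
Under (a) this follows from $nh\to\infty$ and \eqref{H}. Under (c) it follows from Lemma~\ref{lem:bias}. For (b), use
\[
|\rho|\le|\wh S-S^o|/c,\qquad\sup_{t\le h}|\rho|\le\TV_h\rho\lesssim\{1-S^o(h)\}+\{1-\wh S(h)\},
\]
and the same bounds for $\rho_c$. By \eqref{Rbound}, the remainder of each fold is $O_p(h)$ times the minimum in (b). So (b) implies (a).

\emph{Step 2: replacing the fitted curves.} Let $\eta=\sup_{t\le h}(|\wh S-S^*|+|\wh S_c-S_c^*|)$. Then $|\wh\phi(t)-\phi^*(t)|\lesssim\eta$ for $t\le h$. For the terms of \eqref{phi} that do not involve $Y$ this is immediate. For the remaining term, the difference of the integrals is
\[
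\int_{(0,t\wedge X]}\Big(\frac1{\wh S_c}-\frac1{S_c^*}\Big)d\Big(\frac1{\wh S}\Big)+\int_{(0,t\wedge X]}\frac1{S_c^*}\,d\Big(\frac1{\wh S}-\frac1{S^*}\Big).
\]
The first integral is $\lesssim\eta$ directly, and the second by \eqref{parts}. Thus $(\wh\phi-\phi^*)^2\lesssim\eta(|\wh\phi|+|\phi^*|)$. With the training folds held fixed, \eqref{env} and Assumption~\ref{a3} give
\begin{equation}\label{stab}
E\{\wh\phi(t)-\phi^*(t)\}^2\lesssim\|\eta\|\big\{\|1-S^o(h)\|+\|1-\wh S(h)\|+\|1-S^*(h)\|\big\}=o_p(h).
\end{equation}

\emph{Step 3: linearization.} By \eqref{stab}, $\wt F_g-\mu_g=o_p(\sqrt h)$ at each $t_j$. Apply Chebyshev's inequality to the sum of $I(A_i=g)(\wh\phi_i-\phi_i^*)$ over each fold, given the other folds. Then \eqref{dec} becomes
\[
\frac{n_g}n(\wh F_g-\wt F_g)=\frac1n\sum_iI(A_i=g)(\phi_i^*-\mu_g)+o_p(\sqrt{h/n}).
\]
By \eqref{env}, $E\phi^{*2}=O(h)$, so the right side is $O_p(\sqrt{h/n})=o_p(h)$. Hence $\wh F_g$ and $\wt F_g$ are both within $o_p(h)$ of $F_g$. By \eqref{H}, $H'$ equals $H'(F_g)\{1+o_p(1)\}$ uniformly between them. Therefore
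\begin{equation}\label{lin}
\wh\theta(t_j)-\wt\theta(t_j)=\frac1n\sum_i\psi_i(t_j)+o_p\{(nh)^{-1/2}\}.
\end{equation}
Together with \eqref{small}, this is the stated expansion.

\emph{Step 4: the variance.} By \eqref{H} and \eqref{env}, $|\psi_i(t_j)|\lesssim1/h$ and $E\psi_i(t_j)^2=O(1/h)$. For a lower bound, fix $(A,Z)$ and consider the events
\[
E_1=\{t_{q-1}<X\le t_q,\ \Delta=1\},\qquad E_2=\{X=1,\ \Delta=0\}.
\]
For $j<q$, $\phi^*(t_j)$ takes one and the same value on $E_1\cup E_2$. The variable $\phi^*(t_q)$ is constant on $E_2$, and on $E_1$ it exceeds this constant by at least $S^*(t_q)\ge c$. Since $|w_q|=1$, the values of $\psi$ on the two events differ by at least a constant times $1/h$. So
\[
\mathrm{Var}(\psi|A,Z)\gtrsim h^{-2}P(E_1|A,Z)P(E_2|A,Z).
\]
Put $\chi=P(E_2|A,Z)=P(X=1|A,Z)$. Since $S_c^o\ge\chi$ on $[0,1]$, we have $P(E_1|A,Z)\ge\chi P(t_{q-1}<T\le t_q|A,Z)$. Assumption~\ref{a2} and Jensen's inequality now give
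\[
E\psi^2\gtrsim h^{-2}E\{\chi^2I(t_{q-1}<T\le t_q)\}\ge c^2h^{-2}P(t_{q-1}<T\le t_q)\gtrsim1/h .
\]
Consequently $|\psi_i|/(nE\psi^2)^{1/2}\lesssim(nh)^{-1/2}\to0$, and the Lindeberg central limit theorem applies.

\emph{Step 5: the standard error.} The variable $n^{-1}\sum_i\psi_i^2/E\psi^2$ has mean 1 and variance $O\{1/(nh)\}$. By \eqref{stab} and Markov's inequality, $n^{-1}\sum_i(\wh\phi_i-\phi_i^*)^2=o_p(h)$. By Step 3, $(\wh F_g-\mu_g)^2=o_p(h)$ and $H'(\wh F_g)/H'(F_g)\to1$ in probability. Hence
\begin{equation}\label{psihat}
n^{-1}\sum_i\{\wh\psi_i(t_j)-\psi_i(t_j)\}^2=o_p(1/h).
\end{equation}
So $n\wh\sigma^2/E\psi^2\to1$ in probability, and Slutsky's lemma completes the proof. \qed

\subsubsection*{Proof of Theorem~\ref{thm:eff}}

Let $\Sigma$ be the covariance matrix of the $\psi(t_j)$. Step 4 applies to any nonzero weight vector, with $t_q$ replaced by the last time that has nonzero weight. So $\Sigma$ is positive definite. Also $\wt\theta(t_j)-\beta^o=o_p(n^{-1/2})$. The first two claims now follow from \eqref{lin} and \eqref{psihat}, with $V_q$ the least variance of an affine combination of the $\psi(j/q)$.

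Let $\psi_\infty$ be the element of least norm in the $L^2$-closed affine hull of $\{\psi(t):t\in(0,1]\text{ dyadic}\}$. The dyadic grids are nested, so $V_q\downarrow V=E\psi_\infty^2$. By the projection theorem, $E\{\psi_\infty\psi(t)\}=V$ for every dyadic $t$. It remains to prove the lower bound, for which we may assume $V>0$. We show that $\psi_\infty$ is a limit of scores, using the coarsened data calculus of Robins and Rotnitzky (1992).

Let $M^o$ and $M_T$ be the martingales obtained by compensating $I(T\le t)$ given $(A,Z)$ and given $A$, respectively. By \eqref{phi},
\[
\phi(t;S^o,S_c^o)=1-S^o(t)+S^o(t)\int_0^t\frac{I(u\le C)}{S^o(u)S_c^o(u)}\,dM^o(u).
\]
Its conditional mean given $(T,A,Z)$ is $1-S^o(t)+S^o(t)\int_0^tdM^o/S^o=I(T\le t)$. Hence
\begin{equation}\label{full}
E\{\psi(t)|T,A,Z\}=\frac{2A-1}{\pi_A\Lambda_A(t)}\int_0^t\frac{dM_T(u)}{1-F_A(u)} .
\end{equation}

Each $\psi(t)$ has the form $f_0(A,Z)+\int_0^1I(u\le C)f(u,A,Z)\,dM^o(u)$. By the martingale isometry such variables form a closed subspace, so $\psi_\infty$ has this form too. With its $f_0$ and $f$, put $\zeta=f_0+\int_0^1f\,dM^o$. This is square integrable because $S_c^o\ge c$. The part of the integral beyond $C$ has mean zero given $O$, so $E(\zeta|O)=\psi_\infty$.

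Every square integrable function of $(T\wedge1,A)$ is a function of $A$ plus an integral with respect to $M_T$ (Ritov and Wellner, 1988). Write accordingly
\[
\bar\zeta=E(\zeta|T\wedge1,A)=\nu(A)+\int_0^1\gamma_A(u)\,dM_T(u).
\]
By \eqref{full}, for every dyadic $t$,
\[
V=E\{\zeta\psi(t)\}=\sum_g\frac{2g-1}{\Lambda_g(t)}\int_0^t\gamma_g\,d\Lambda_g=\frac1{\Lambda_0(t)}\int_0^t(\gamma_1-\gamma_0)\,d\Lambda_0 .
\]
It follows that $\gamma_1=\gamma_0+V$ almost everywhere.

Approximate $\gamma_0$ and $\zeta-\bar\zeta$ in $L^2$ by bounded functions $\wt\gamma$ and $\wt\zeta$ with $E(\wt\zeta|T\wedge1,A)=0$. Define a submodel with parameter $\eps$ as follows. Multiply $\pi_g$ by $1+\eps\nu(g)$, the hazard $\lambda(t|g)$ by $\exp[\eps\{\wt\gamma(t)+Vg\}]$, and the law of $Z$ given $(T\wedge1,A)$ by $1+\eps\wt\zeta$. Keep the conditional law of $C$ unchanged.

This submodel satisfies Assumption~\ref{a1} and \eqref{cox}, with $\beta=\beta^o+\eps V$. As the approximation improves, its full data score tends to $\zeta$ in $L^2$, so its observed data score tends to $\psi_\infty$. Its information bound for $\beta$ therefore tends to $V^2/E\psi_\infty^2=V$. By the convolution theorem, the asymptotic variance of a regular estimator is at least each of these bounds. \qed

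\section{Proofs of Minimax Optimality and Adaptation}

Put $p_h(t)=h/(h+t)$. The next lemma changes the hazard ratio over the whole follow-up, while the observed data change appreciably only at times of order $h$.

\begin{lemma}\label{lem:lb}
Let $\delta>0$ be sufficiently small, depending only on $s$. Let $h\in(0,1]$, $a,b\in[0,1]$ and $\eps=\delta^2\omega(h;a,b)$. There is a law $Q$ of $O$ with
\[
dQ/dP_0=1+\xi,\qquad|\xi|\le\eps A\,p_h(X)I(X<1),
\]
that has the following property. For every $n$, $Q^n$ is a limit in total variation of mixtures of laws $P^n$, where each $P$ belongs to $\mathcal P_s(a,b)$ with both working hazards equal to 1, and has $\beta^o=\log(1+\eps)$.
\end{lemma}

\subsubsection*{Proof}

\emph{Step 1: construction.} Write $p=p_h$. Then $tp=h(1-p)$, $(tp)'=p^2$ and $|p|_s+|p^2|_s\lesssim h^{-s}$. Define
\[
\big(x(t),v(t)\big)=\begin{cases}\big(\delta a,\ \ \delta(b\wedge h^s)\,tp(t)\big),&a\ge b,\\[2pt]
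\big(\delta(a\wedge h^s)\,p(t),\ \ \delta bt\big),&a<b.\end{cases}
\]
In both cases
\begin{equation}\label{xv}
xv=\eps(1-p),\qquad|x|_0\le\delta a,\qquad|v'|_0\le\delta b,\qquad\eps\le\delta^2ab,\qquad|x|_s+|v'|_s+|\eps p|_s\lesssim\delta .
\end{equation}
Let $W(t)=\int_0^te^{-\eps u}x(u)\,du$ and $G=e^{-\eps t}+Wv$. Then $G\ge e^{-\eps t}$, and the identity in \eqref{xv} gives $G'=-\eps e^{-\eps t}p+Wv'$. For $\sigma=\pm1$ define
\[
S_\sigma=e^{-t}(e^{-\eps t}+\sigma W),\qquad S_{c,\sigma}=e^{-t}(1+\sigma v)/G .
\]
The hazards of these curves are
\[
\lambda_\sigma=1+\frac{e^{-\eps t}(\eps-\sigma x)}{e^{-\eps t}+\sigma W},\qquad
\lambda_{c,\sigma}=1-\frac{\sigma v'}{1+\sigma v}+\frac{G'}G .
\]
For small $\delta$ all the denominators exceed $1/2$. By \eqref{xv},
\begin{equation}\label{inclass}
|\lambda_\sigma-1|_0\lesssim\delta a,\qquad|\lambda_{c,\sigma}-1|_0\lesssim\delta b,\qquad|\lambda_\sigma-1|_s+|\lambda_{c,\sigma}-1|_s\lesssim\delta .
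\end{equation}

Divide $[0,1]$ into $J$ equal cells and give each cell a sign. Let $\sigma(z)$ equal that sign on the left half of the cell and its opposite on the right half. Define $P$ like $P_0$, except that group 1 has the conditional curves $S_{\sigma(Z)}$ and $S_{c,\sigma(Z)}$. The signs are balanced, so the marginal survival function of group 1 is exactly $e^{-(1+\eps)t}$. Thus \eqref{cox} holds with $\beta^o=\log(1+\eps)$. For small $\delta$, \eqref{inclass} shows that $P\in\mathcal P_s(a,b)$.

\emph{Step 2: the averaged law.} Let $Q$ be the law of $O$ when $\sigma$ is instead a fair random sign, drawn independently for each subject. In group 1, for $t\le1$,
\[
Q(X\ge t|A=1,Z)=\tfrac12\sum_\sigma S_\sigma S_{c,\sigma}=e^{-2t}\,\frac{e^{-\eps t}+Wv}G=e^{-2t},
\]
as under $P_0$. The density of an observed failure at time $t$ is
\[
\tfrac12\sum_\sigma\lambda_\sigma S_\sigma S_{c,\sigma}=e^{-2t}\Big\{1+\frac{e^{-\eps t}(\eps-xv)}G\Big\}=e^{-2t}\Big\{1+\frac{\eps e^{-\eps t}p}G\Big\}.
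\]
The density of an observed censoring at $t<1$ is $2e^{-2t}$ minus this. Hence
\[
\xi=A(2\Delta-1)I(X<1)\,\eps e^{-\eps X}p(X)/G(X),
\]
which satisfies the stated bound.

\emph{Step 3: the mixture.} Give the $J$ cells independent fair signs, and average $P^n$ over them. The $(A_i,Z_i)$ have the same law under this mixture as under $Q^n$. When the $Z_i$ lie in distinct cells, the $\sigma(Z_i)$ are independent fair signs, so the two conditional laws of the remaining data coincide. The total variation distance is therefore at most $n^2/J$. Let $J\to\infty$. \qed

\medskip
Under $P_0$, $A$ has mean $1/2$ and is independent of $X$, whose density on $[0,1)$ is at most 2. So any two laws from Lemma~\ref{lem:lb} satisfy
\begin{equation}\label{chi}
E_0|\xi\xi'|\le\eps\eps'\int_0^\infty p_hp_{h'}\,dt,\qquad\text{and in particular}\qquad E_0\xi^2\le\eps^2h .
\end{equation}

\subsubsection*{Proof of Theorem~\ref{thm:minimax}}

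Since $\omega(h;a,b)\le h$, we have $h_n^*\ge n^{-1/3}$, and so $\omega(h_n^*;a,b)\le r_n\le n^{-1/3}$. Also $\omega$ is nondecreasing in $a$ and $b$. Part (a) now follows from Theorem~\ref{thm:cons}.

For (b) and (c) we construct two hypotheses whose $n$-sample laws are within $1/4$ in total variation. The first is a member of $\mathcal P_s(0,0)$ with $\beta^o=0$. The second is a mixture over members of $\mathcal P_s(a,b)$ with the same working hazards and with $\beta^o=\beta_1=\log(1+\delta^2r_n)$.

Suppose first that $h_n^*<1$. Then $\omega(h_n^*;a,b)=r_n$. Apply Lemma~\ref{lem:lb} with $h=h_n^*$. By \eqref{chi}, the $\chi^2$ divergence of $Q^n$ from $P_0^n$ is
\[
(1+E_0\xi^2)^n-1\le e^{\delta^4}-1 .
\]
For small $\delta$, we can take $P_0^n$ and a mixture close to $Q^n$.

Suppose next that $h_n^*=1$, so that $r_n=n^{-1/2}$. Put $\gamma=\delta n^{-1/2}$, $\eps=\delta\gamma$ and $\sigma(z)=\mathrm{sign}(z-1/2)$. Modify $P_0$ by giving group 1 the conditional survival function
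\[
e^{-t}\{1-\sigma(Z)(1-e^{-\eps t})/\gamma\}.
\]
Its hazard is within $O(\delta)$ of 1 in $|\cdot|_s$. Take the working hazards to be the true ones. If $Z$ is uniform in group 1, then $\beta^o=0$. If $Z$ has density $1+\gamma\sigma(z)$ there, the marginal survival function is $e^{-(1+\eps)t}$, and $\beta^o=\beta_1$. Both laws belong to $\mathcal P_s(0,0)$. Their $\chi^2$ divergence for one observation is $\gamma^2/2=\delta^2/(2n)$, so small $\delta$ again suffices.

The probabilities of $|\wt\beta-\beta^o|\ge\beta_1/2$ under the two hypotheses sum to at least $3/4$. Since $\beta_1\ge\delta^2r_n/2$, this proves (b). Under the first hypothesis, a 95\% interval contains 0 with probability at least $0.95$, and contains $\beta_1$ with probability at least $0.95-0.25$. It contains both with probability at least $0.65$, which proves (c). \qed

\subsubsection*{Proof of Theorem~\ref{thm:adapt}}

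Let $\ell=\log\log n$ and $h^\circ=h^*_{n'}(\wh a,\wh b)$, so that $h^\circ\ge(n')^{-1/3}$. For $h\le h^\circ$ and large $n$,
\[
\wh\omega(h)\le(n'h^\circ)^{-1/2}\le\min\{c_0,(n'h)^{-1/2}\}.
\]
Apply Theorem~\ref{thm:cons} with $x=2\ell$ to each of the $O(\log n)$ windows in the grid. With probability $1-O(1/\log n)$,
\begin{equation}\label{good}
|\whb(h)-\beta^o|\le(\kappa/2)(n'h)^{-1/2}\qquad\text{for all grid windows }h\le h^\circ .
\end{equation}

(a) For large $n$ there is a grid window $\bar h\in(h^\circ/2,h^\circ]$. On the event \eqref{good}, every $I(h)$ with $h\le\bar h$ contains $\beta^o$. The selected window is therefore at least $\bar h$, and $\whb_{\rm ad}\in I(\bar h)$. Hence
\[
|\whb_{\rm ad}-\beta^o|\le\tfrac32\kappa(n'\bar h)^{-1/2}\le3\kappa\,r_{n'}(\wh a,\wh b).
\]

(b) Here $\sqrt{n'}\,\wh a\wh b=o_p(1)$, so $h^\circ=1$ with probability tending to one. By \eqref{good}, every $I(h)$ then contains the interval $\beta^o\pm(\kappa/2)(n')^{-1/2}$. This interval contains $\check\beta$ with probability tending to one.

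(c) Let $J=\lfloor\sqrt{\log n}\rfloor$. For $j=1,\dots,J$ put
\[
h_j=(\log n)^{-j},\qquad b_j=(n')^{-1/2}h_j^{-3/2}.
\]
Since $h_J=n^{-o(1)}$, we have $b_j\le h_j^s$ for all $j$ when $n$ is large. So $\omega(h_j;1,b_j)=(n'h_j)^{-1/2}=r_{n'}(1,b_j)$. Let $Q_j$, $\xi_j$ and $\eps_j$ be given by Lemma~\ref{lem:lb} for $(h_j,1,b_j)$, with $\delta^4<1/2$.

By \eqref{chi}, $nE_0\xi_j^2\le\delta^4\ell$. For $j<l$, the inequality $p_{h_j}(t)\le(h_j/t)^{1/4}$ gives $\int_0^\infty p_{h_j}p_{h_l}\,dt\lesssim h_j^{1/4}h_l^{3/4}$. Hence
\[
nE_0|\xi_j\xi_l|\lesssim\ell\,(h_l/h_j)^{1/4}\le\ell\,(\log n)^{-1/4}\to0 .
\]
The $\chi^2$ divergence of $J^{-1}\sum_jQ_j^n$ from $P_0^n$ is therefore
\[
J^{-2}\sum_{j,l}(1+E_0\xi_j\xi_l)^n-1\le(\log n)^{\delta^4}/J+o(1)\to0 .
\]
Since $\sqrt n\,\eps_1\to\infty$, the event $|\wt\beta|\le\eps_1/4$ has probability tending to one under $P_0$, and hence under this mixture. By Lemma~\ref{lem:lb}, its probability also tends to one along some sequence of members of $\mathcal P_s(1,b_j)$, with $j$ depending on $n$, for which $\beta^o=\log(1+\eps_j)\ge\eps_j/2$. As $\eps_1\le\eps_j$, on this event $|\wt\beta-\beta^o|\ge\eps_j/4=\delta^2r_{n'}(1,b_j)/4$. \qed

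\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc. B} 34, 187--220.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.
\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.
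\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\item H\"ormander, L. (1976). The boundary problems of physical geodesy. \emph{Arch. Ration. Mech. Anal.} 62, 1--52.
\item Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. \emph{Econometrica} 67, 1001--1028.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
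\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Luo, J., Rava, D., Bradic, J. and Xu, R. (2025). Doubly robust estimation under a possibly misspecified marginal structural Cox model. \emph{Biometrika} 112. arXiv:2311.07752.
\item Luo, J. and Xu, R. (2022). Doubly robust inference for hazard ratio under informative censoring with machine learning. arXiv:2206.02296.
\item Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80, 191--219.
\item Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. \emph{Biometrics} 56, 779--788.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.
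\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.
\item Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Amer. Statist. Assoc.} 119, 1541--1553.
\item Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
\item Zeng, D. (2005). Likelihood approach for marginal proportional hazards regression in the presence of dependent censoring. \emph{Ann. Statist.} 33, 501--521.
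\end{list}}

\end{document}
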